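# The variance cost of escaping a flat saddle: an exact frontier for SGD with momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum helps stochastic gradient descent (SGD) leave saddle points, but it also inflates the variance in the central limit theorem at a local minimum. We ask how much escape speed a given asymptotic variance can buy. We answer exactly, over all methods that combine past gradients with deterministic weights and keep the usual convergence rate at every positive curvature. First, we bound the escape rate from a saddle of curvature $-\lambda$ by an explicit multiple of the variance at a minimum of curvature $\mu$. For flat saddles, $\lambda<\mu$, the normalized constant comes from a free boundary problem and has order $\sqrt{\lambda/\mu}$. Standard momentum achieves only order $\lambda/\mu$. Second, we show that the constant is sharp. It is approached by replacing the heavy ball with a damped string, and we prove stable convergence of the resulting algorithm on non-convex objectives.

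**Keywords:** Stochastic gradient descent (SGD); momentum; saddle points; stable convergence

## 1. Introduction

Many estimation problems ask for a minimizer of a non-convex function

$$F(x)=\mathbb E[f(x,\xi)],\qquad x\in\mathbb R^d,$$

given independent samples $\xi_1,\xi_2,\dots$ of $\xi$. Throughout, let $\eta_n=\eta n^{-\alpha}$ with $\eta>0$ and $\alpha\in(1/2,1)$. SGD with constant momentum $\beta\in[0,1)$ is

$$v_n=\beta v_{n-1}+\eta_n\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-v_n, \tag{1.1}$$

and $\beta=0$ gives vanilla SGD. The version with divergent momentum and friction $r>0$ is

$$v_n=(1-r\eta_n)v_{n-1}+r\eta_n\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-\eta_nv_n. \tag{1.2}$$

Bonnerjee, Han and Wu (2025) study the stable convergence of these methods: given convergence to a local minimum $a$, the error $\eta_n^{-1/2}(x_n-a)$ is asymptotically normal. They find that (1.1) multiplies the covariance of vanilla SGD by $(1-\beta)^{-1}$. Their Remark 6 interprets this factor as the price of leaving saddle points sooner.

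We ask whether that price is the lowest available. *Among all ways of weighting past gradients, what is the fastest escape from a saddle that is compatible with a given asymptotic variance at a minimum?*

At equal variance, neither (1.1) nor (1.2) improves on vanilla SGD. Large improvements are nevertheless possible, and the best possible one is approached by Algorithm 1. We call it the heavy string, because the $y_j$ can be read as the normal modes of a damped string whose endpoint $x$ feels the gradient.

---

**Algorithm 1** Heavy string SGD

**Require:** initial point $x_0$; friction $r>0$; stiffnesses $0=b_0<b_1<\dots<b_L$; couplings $c_0,\dots,c_L>0$.

1. Set $y_j=v_j=0\in\mathbb R^d$ for $j=0,\dots,L$.
2. **for** $n=1,2,\dots$ **do**
   - For each $j$, set $v_j\leftarrow(1-r\eta_n)v_j+\eta_n\big(c_j\nabla f(x_{n-1},\xi_n)+b_jy_j\big)$ and then $y_j\leftarrow y_j-\eta_nv_j$.
   - Set $x_n=x_0+\sum_jc_jy_j$.
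3. **Output:** the last iterate.

---

### 1.1. Our contribution

Let $\Sigma(\mu)$ be the asymptotic variance at a minimum of curvature $\mu$. Let $\theta(\lambda)$ be the exponential rate of escape from a saddle of curvature $-\lambda$. Both are defined in (2.2).

- First, we prove that every linear method with finite variance at all positive curvatures satisfies
$$\theta(\lambda)\le\mathcal E(\lambda/\mu)\,\mu^2\Sigma(\mu),\qquad\text{where}\quad \mathcal E(\rho)\sim\frac{5\sqrt5}{3\pi}\sqrt\rho\quad\text{as }\rho\to0. \tag{1.3}$$
The function $\mathcal E$ is explicit. The method may have unbounded memory and arbitrary time-varying coefficients.

- Second, we prove that $\mathcal E(\rho)$ is the best constant for every $\rho>0$, by tuning Algorithm 1. For this algorithm we also establish almost sure convergence, a conditional central limit theorem and the escape bound on non-convex objectives in $\mathbb R^d$.

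For (1.1), the ratio $\theta(\lambda)/(\mu^2\Sigma(\mu))$ equals $2\lambda/\mu$ for every $\beta$. When $\lambda/\mu=10^{-3}$, the optimum is about 19 times larger.

### 1.2. Related work

Wang et al. (2021) prove escape guarantees that improve with $\beta$. Liu et al. (2018) show in a diffusion limit that constant momentum both speeds up escape and increases variance. Yuan et al. (2016) show that, for small steps, it acts as a rescaling of the step size. Square-root acceleration near saddles is known for exact gradients (Jin et al., 2018; O'Neill and Wright, 2019), where stability limits the step and variance plays no part. These works analyze particular algorithms. The link between exit times and unstable eigenvalues goes back to Kifer (1981).

Trade-offs between variance and the rate of convergence to a minimum are studied by Van Scoy and Lessard (2021), Mohammadi et al. (2022) and Lee et al. (2026), for methods with fixed coefficients. Wu et al. (2024) treat stability over a range of curvatures as a gain margin problem.

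The closest precedent for (1.3) is the bound of Braslavsky et al. (2007) on the power needed to stabilize an unstable system through a noisy channel. For time-invariant methods, their type of interpolation argument gives the constant $(1+\rho)^2/2$. The resolvent inequality of Carleman (1921) is its analogue for triangular matrices. We claim no novelty for that constant, which does not even tend to zero with $\rho$. Our main results are the exact constant for $\rho<1$ and the matching algorithm. We are not aware of an earlier version of either.

The proof borrows two ideas. One is the sub-mean value property of the Nevanlinna counting function (Shapiro, 1987), for which we construct a matrix substitute. The other is the use of Hele-Shaw domains to obtain inequalities for subharmonic functions (Sakai, 1982; Gustafsson and Sakai, 1994).

The link between strings and Stieltjes functions is classical (Kac and Krein, 1974). Our convergence analysis follows standard lines. See Pelletier (1998) for conditional central limit theorems, and Gadat et al. (2018) and Barakat et al. (2021) for (1.2).

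### 1.3. Organization of the paper

Section 2 proves the bound and Section 3 shows that it is sharp. Section 4 concludes. Appendix A tabulates the frontier, Appendix B solves the free boundary problem, and Appendix C contains the convergence proofs.

### 1.4. Notation

We write $t_n=\sum_{k\le n}\eta_k$ and $g(x,\xi)=\nabla F(x)-\nabla f(x,\xi)$. Momentum variables start at zero. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A matrix is Hurwitz if all its eigenvalues have negative real part.

The open right half-plane is $\mathbb H$, and $dA$ is area measure on $\mathbb C$. If $T$ is the Laplace transform of $\varphi$, then $\|T\|_2^2=\int_0^\infty\varphi(t)^2dt$. Positive constants $c,C$ may change between occurrences.

## 2. Escape and variance for linear methods

**Assumption 2.1 (Linear memory)** *There are deterministic real numbers $h_{n,k}$, the same for every objective, such that*

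$$x_n=x_0-\sum_{k=1}^nh_{n,k}\nabla f(x_{k-1},\xi_k).$$

This covers (1.1), (1.2), Nesterov's method and methods with several momentum buffers, under any deterministic schedules. The weights may be tuned to the pair $(\lambda,\mu)$ under study.

Along a Hessian eigenvector with eigenvalue $\nu$, the behavior near a critical point is described by the *local model*

$$d=1,\qquad \nabla f(x,\xi)=\nu x-\xi,\qquad \xi\sim N(0,1),\qquad x_0=0. \tag{2.1}$$

Denote its iterates by $x_n^\nu$, and fix a radius $\delta>0$. For $\nu,\lambda>0$, define

$$\Sigma(\nu)=\limsup_{n\to\infty}\frac{\mathbb E[(x_n^\nu)^2]}{\eta_n},\qquad
\theta(\lambda)=\limsup_{n\to\infty}\frac{-1}{t_n}\log\mathbb P\Big(\max_{k\le n}|x_k^{-\lambda}|\le\delta\Big). \tag{2.2}$$

Here $\eta_n$ is only a unit of measurement, and the weights need not be built from it. The exit event is the same for any objective that agrees with the local model on $[-\delta,\delta]$.

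**Assumption 2.2 (Admissibility)** *$\Sigma(\nu)<\infty$ for every $\nu>0$.*

In words, the method keeps the rate $\sqrt{\eta_n}$ at every nondegenerate minimum, with no uniformity in the curvature. This is natural in a non-convex problem, where one does not know which minimum will be reached.

We now define the frontier. For $\rho\ge1$, put $\mathcal E(\rho)=(1+\rho)^2/2$. For $0<\rho<1$, let $\psi\in(0,\pi)$ solve

$$\frac1{1+\rho}=\frac{\sin\psi-\psi\cos\psi}{2(\psi-\sin\psi)}, \tag{2.3}$$

and put

$$\mathcal E(\rho)=\frac{2(\psi-\sin\psi)^2}{\pi\,[(2+\cos\psi)\sin\psi-(1+2\cos\psi)\psi]}. \tag{2.4}$$

Lemma 9 shows that $\psi$ exists and is unique. As $\psi\to0$, Taylor expansion gives $\rho\sim\psi^2/20$ and $\mathcal E\sim5\psi/(6\pi)$, which yields the asymptotics in (1.3).

**Theorem 1** *Under Assumptions 2.1 and 2.2, for all $\lambda,\mu>0$,*

$$\theta(\lambda)\le\mathcal E(\lambda/\mu)\,\mu^2\,\Sigma(\mu).$$

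**Remark 2** The proof uses admissibility only for $0<\nu\le\mu$. The values $\Sigma(\nu)$ for $\nu<\mu$ do not enter the bound. Their finiteness alone lowers the constant from $(1+\rho)^2/2$ to order $\sqrt\rho$.

### 2.1. Proof of Theorem 1

Put $\rho=\lambda/\mu$. We treat the curvature as a complex variable by writing

$$\nu(w)=\mu(1-1/w),\qquad w\in\mathbb C\setminus\{0\}.$$

The saddle corresponds to $w_0=1/(1+\rho)$, and the curvatures in $(0,\mu)$ correspond to the ray $(1,\infty)$. We construct a nonnegative subharmonic function with three properties:

- Its value at $w_0$ controls the escape rate.
- Its integral is controlled by the variance at curvature $\mu$.
- It is negligible on the ray.

The following inequality, proved in Appendix B, combines them.

**Proposition 3** *For every $\rho>0$ there is a finite positive measure $\varpi$ on $(1,\infty)$ such that every continuous, nonnegative, subharmonic function $u$ on $\mathbb C\setminus\{0\}$ satisfies*

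$$\frac{\pi}{2\mathcal E(\rho)}\,u(w_0)\le\int_{\mathbb C}u\,dA+\int u\,d\varpi. \tag{2.5}$$

**Step 1: matrix form.** Fix $n$. Let $H$ be the strictly lower triangular matrix indexed by $0,\dots,n$ with $H_{j,k-1}=h_{j,k}$. With $\boldsymbol\xi=(\xi_1,\dots,\xi_{n+1})^\top$, the local model reads

$$(x_0^\nu,\dots,x_n^\nu)^\top=R_\nu\boldsymbol\xi,\qquad R_\nu=(I+\nu H)^{-1}H.$$

The matrix $R_\nu$ is defined for every complex $\nu$. For $\nu>0$, its $k$-th row has squared norm $\mathbb E[(x_k^\nu)^2]$, so

$$\limsup_{n}\|R_\nu\|_F^2/t_n\le\Sigma(\nu). \tag{2.6}$$

Set $N=\mu R_\mu$, which is nilpotent. Since $wI-N=w(I+\mu H)^{-1}(I+\nu(w)H)$, we have

$$Q(w):=N(wI-N)^{-1}=\frac\mu wR_{\nu(w)}. \tag{2.7}$$

Write $Q_0=Q(w_0)$. The identity $w_0Q_0=N(I+Q_0)$ gives

$$R_{-\lambda}=R_\mu(I+Q_0). \tag{2.8}$$

**Step 2: the probability of staying near the saddle.** Fix $\varepsilon\in(0,1]$. Let $s_j$ be the eigenvalues of $|Q_0|=(Q_0^\top Q_0)^{1/2}$. Let $D$ have the same eigenvectors, with eigenvalues $1/\max(1,\varepsilon s_j)$. Let $\widetilde{\mathbb P}$ be the law under which $\boldsymbol\xi\sim N(0,D^2)$. Since $0\prec D\preceq I$, we have $d\widetilde{\mathbb P}/d\mathbb P\le\det D^{-1}$ everywhere.

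Moreover, $\|(I+Q_0)D\|\le1+1/\varepsilon$. By (2.8), the variance of $x_k^{-\lambda}$ under $\widetilde{\mathbb P}$ is therefore at most

$$(1+1/\varepsilon)^2\,\mathbb E[(x_k^\mu)^2]\le C_\varepsilon\eta_k,$$

with $C_\varepsilon$ independent of $k$ and $n$.

The inequality of Šidák (1967) states that a centered Gaussian vector satisfies $\mathbb P(\max_k|X_k|\le\delta)\ge\prod_k\mathbb P(|X_k|\le\delta)$. The infinite product $\prod_{k\ge1}\mathbb P(|N(0,C_\varepsilon\eta_k)|\le\delta)$ is positive. Hence the event of staying has $\widetilde{\mathbb P}$-probability bounded below, and

$$-\log\mathbb P\Big(\max_{k\le n}|x_k^{-\lambda}|\le\delta\Big)\le\sum_j\log_+(\varepsilon s_j)+C'_\varepsilon. \tag{2.9}$$

**Step 3: the subharmonic function.** Choose an orthogonal matrix $U$ with $UQ_0=|Q_0|$, and define

$$u_n(w)=\frac1{2\pi}\int_0^{2\pi}\log\big|\det\big(I-\varepsilon e^{i\phi}UQ(w)\big)\big|\,d\phi.$$

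By Jensen's formula, $u_n(w)=\sum_j\log_+|\varepsilon z_j(w)|$, where the $z_j(w)$ are the eigenvalues of $UQ(w)$. Thus $u_n$ is continuous and nonnegative on $\mathbb C\setminus\{0\}$, it vanishes for large $|w|$, and

$$u_n(w_0)=\sum_j\log_+(\varepsilon s_j). \tag{2.10}$$

Schur's inequality bounds the sum of the squared moduli of the eigenvalues of a matrix by its squared Frobenius norm. Since $\log_+x\le x^2$, it gives

$$u_n(w)\le\varepsilon^2\|Q(w)\|_F^2. \tag{2.11}$$

Next, let $\zeta_j(\phi)$ be the eigenvalues of $N+\varepsilon e^{i\phi}UN$. Because $\det(wI-N)=w^{n+1}$,

$$\det\big(I-\varepsilon e^{i\phi}UQ(w)\big)=\prod_j\big(1-\zeta_j(\phi)/w\big).$$

So $u_n$ is subharmonic on $\mathbb C\setminus\{0\}$. For $R\ge|\zeta|$, integration in polar coordinates gives

$$\int_{|w|<R}\log|1-\zeta/w|\,dA(w)=\frac\pi2|\zeta|^2.$$

Fubini's theorem and a second use of Schur's inequality now yield

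$$\int u_n\,dA\le\frac14\int_0^{2\pi}\|N+\varepsilon e^{i\phi}UN\|_F^2\,d\phi=\frac\pi2(1+\varepsilon^2)\|N\|_F^2. \tag{2.12}$$

**Step 4: passage to the limit.** By (2.6), $C_0=\sup_n\|N\|_F^2/t_n$ is finite. Let $w>1$. The sub-mean value inequality on the unit disc around $w$, together with (2.12), gives $u_n(w)\le C_0t_n$. By (2.6), (2.7) and (2.11), we also have

$$\limsup_nu_n(w)/t_n\le\varepsilon^2\mu^2\Sigma(\nu(w)).$$

Apply Proposition 3 to $u_n/t_n$. Using (2.9), (2.10), (2.12) and the reverse Fatou lemma, we obtain

$$\frac{\pi\,\theta(\lambda)}{2\mathcal E(\rho)}\le\frac\pi2(1+\varepsilon^2)\mu^2\Sigma(\mu)+\int\min\big\{C_0,\ \varepsilon^2\mu^2\Sigma(\nu(w))\big\}\,d\varpi(w).$$

By Assumption 2.2 and dominated convergence, the integral tends to zero as $\varepsilon\to0$. This proves Theorem 1. ∎

## 3. Reaching the frontier with momentum

We first locate the standard methods. We also include the recursion

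$$v_n=v_{n-1}+\eta_n\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-\eta_n\big(\nabla f(x_{n-1},\xi_n)+\mu v_n\big), \tag{3.1}$$

which is an undamped relative of quasi-hyperbolic momentum (Ma and Yarats, 2019).

**Proposition 4** *The methods (1.1), (1.2) and (3.1) are admissible. With $\rho=\lambda/\mu$, they have the following values.*

| Method | $\Sigma(\mu)$ | $\theta(\lambda)/(\mu^2\Sigma(\mu))$ |
|---|---|---|
| (1.1), any $\beta\in[0,1)$ | $1/(2\mu(1-\beta))$ | $2\rho$ |
| (1.2), any $r>0$ | $1/(2\mu)$ | $4\rho/(1+\sqrt{1+4\lambda/r})$ |
| (3.1) | $1/\mu$ | $(\rho+\sqrt{\rho^2+4\rho})/2$ |

Thus constant momentum buys exactly what a larger step size would buy, and divergent momentum buys strictly less. Since $\mathcal E(1)=2$, vanilla SGD is optimal when $\lambda=\mu$. As $\rho\to0$ it loses an unbounded factor, while (3.1) achieves the fraction $3\pi/(5\sqrt5)\approx0.84$ of the optimum. The heavy string closes the remaining gap.

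**Theorem 5** *Algorithm 1 satisfies Assumptions 2.1 and 2.2 for every choice of parameters. Given $\lambda,\mu,\Sigma_0,\varepsilon>0$, the parameters can be chosen so that*

$$\Sigma(\mu)=\Sigma_0,\qquad \theta(\lambda)\ge(1-\varepsilon)\,\mathcal E(\lambda/\mu)\,\mu^2\Sigma_0.$$

*For this algorithm, both upper limits in (2.2) are limits.*

The same quantities govern the algorithm on non-convex objectives. The reason is that Algorithm 1 is exactly (1.2), applied to $r^{-1}$ times the enlarged loss

$$\tilde f(y,\xi)=f\Big(x_0+\sum_{j=0}^Lc_jy_j,\ \xi\Big)+\frac12\sum_{j=1}^Lb_j|y_j|^2. \tag{3.2}$$

In the coordinates $(x,y_1,\dots,y_L)$, its mean is $\tilde F=F(x)+\frac12\sum_jb_j|y_j|^2$. The enlargement therefore creates no new critical points and no new unstable directions.

**Assumption 3.1** *The function $F$ is $C^2$ with bounded Hessian, $F(x)\to\infty$ as $|x|\to\infty$, and all critical points are nondegenerate. The noise is centered, the map $x\mapsto g(x,\xi)$ is continuous into $L^2$, and $\mathbb E|g(x,\xi)|^2\le C(1+F(x)-\min F)$.*

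**Theorem 6** *Under Assumption 3.1, run Algorithm 1 with any parameters and any $x_0$. Let $\Sigma$ and $\theta$ be its functions (2.2).*

*(i) The iterates converge almost surely to a random critical point $X$ of $F$.*

*(ii) If $a$ is a local minimum with $\mathbb P(X=a)>0$, then conditionally on $\{X=a\}$, the sequence $\eta_n^{-1/2}(x_n-a)$ converges stably to a law $N(0,\Gamma(a))$. If $e$ is a unit eigenvector of $\nabla^2F(a)$ with eigenvalue $\mu$, then*

$$e^\top\Gamma(a)e=\Sigma(\mu)\,\mathrm{Var}\big(e^\top g(a,\xi)\big).$$

*(iii) Suppose also that $g(x,\xi)=\xi$ has a density bounded by $C(1+|z|)^{-d-1}$. Let $a$ be a critical point with smallest Hessian eigenvalue $-\lambda<0$. For every $\varepsilon>0$ there is $\delta>0$ such that, for every $n_0$ and all $n\ge n_0$,*

$$\mathbb P\Big(\max_{n_0\le k\le n}|x_k-a|\le\delta\Big)\le C_{n_0,\varepsilon}\,e^{-(\theta(\lambda)-\varepsilon)t_n}.$$

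*In particular, $X$ is almost surely a local minimum.*

**Remark 7** Theorem 5 fixes the variance at one curvature $\mu$. Theorem 1 holds at all curvatures simultaneously, and in particular gives $\Sigma(\lambda)\ge\theta(\lambda)/(2\lambda^2)$. A gain over SGD is therefore paid for at any minimum that is as flat as the saddle. For $\rho<1$, the gain concerns landscapes whose minima are more sharply curved than their saddles.

### 3.1. Key results for Theorem 5

Algorithm 1 and the methods (1.2) and (3.1) act on each coordinate by a recursion

$$z_n=z_{n-1}+\eta_n\big(M_nz_{n-1}-B_n\nabla f(x_{n-1},\xi_n)\big),\qquad x_n=x_0+\Pi z_n, \tag{3.3}$$

with $z_0=0$, $M_n\to M$ and $B_n\to B$. Put $K(s)=\Pi(sI-M)^{-1}B$ and $M(\nu)=M-\nu B\Pi$. Then

$$\Pi(sI-M(\nu))^{-1}B=\frac{K(s)}{1+\nu K(s)}. \tag{3.4}$$

The next lemma is proved in Appendix C.

**Lemma 8** *(a) If $M(\nu)$ is Hurwitz, then $\Sigma(\nu)=\|K/(1+\nu K)\|_2^2$.*

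*(b) Suppose that $M(-\lambda)$ has a simple eigenvalue $\vartheta>0$ with $\lambda K(\vartheta)=1$, and that its other eigenvalues have negative real part. Then $\theta(\lambda)=\vartheta$.*

*In both cases, the upper limit in (2.2) is a limit.*

**Proof of Theorem 5** Algorithm 1 is linear, and

$$K(s)=\sum_{j=0}^L\frac{c_j^2}{q+b_j},\qquad q=s^2+rs. \tag{3.5}$$

The eigenvalues of $M(\nu)$ are the roots of $s^2+rs+\zeta$, where $\zeta$ runs over the eigenvalues of the Hessian of $\tilde F$ in the local model. This Hessian is congruent to $\mathrm{diag}(\nu,b_1,\dots,b_L)$. So $M(\nu)$ is Hurwitz for $\nu>0$, which proves admissibility.

For $\nu=-\lambda$, there is one simple positive eigenvalue, and the others have negative real part. On $(0,\infty)$ the function $K$ decreases from $\infty$ to $0$. The positive root of $\lambda K=1$ is a pole of (3.4), so it is that eigenvalue. Thus Lemma 8 applies in full.

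It remains to choose the parameters. There is a continuous function $m\ge0$ on $[0,\infty)$ such that

$$T(s)=\frac2\pi\int_0^\infty\frac{\omega\,m(\omega)}{s^2+\omega^2}\,d\omega \tag{3.6}$$

satisfies

$$T(0)\le1,\qquad T(1)=w_0,\qquad \frac2\pi\int_0^\infty m^2\,d\omega=\frac1{\mathcal E(\rho)}.$$

For $\rho\ge1$, take $m(\omega)=2w_0\omega/(1+\omega^2)$, so that $T(s)=2w_0/(1+s)$. For $\rho<1$, Lemma 9 supplies $m$.

Fix $\vartheta\in(0,1)$ and $\varepsilon'>0$. Then $T(\vartheta)>w_0$. Consider

$$\varphi(t)=e^{-rt/2}\,\frac2\pi\int_0^\Omega m(\omega)\sin(\omega t)\,d\omega.$$

By Plancherel's theorem, $\int_0^\infty\varphi^2\le1/\mathcal E(\rho)$. The Laplace transform of $\varphi$ is

$$\frac2\pi\int_0^\Omega\frac{\omega\,m(\omega)}{q+\omega^2+r^2/4}\,d\omega.$$

It is less than $1$ at $s=0$. For $\Omega$ large and $r$ small, it exceeds $w_0$ at $s=\vartheta$. Fix such $\Omega$ and $r$.

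Replace the integral by a Riemann sum $T_1$. For a fine enough mesh, both strict inequalities persist. Dominated convergence, applied to the corresponding approximations of $\varphi$, also gives $\|T_1\|_2\le\mathcal E(\rho)^{-1/2}+\varepsilon'$.

Now add the term $(1-T_1(0))\,\tau/(q+\tau)$, whose squared norm is at most $\tau/(2r)$. For small $\tau>0$ we obtain

$$T_2=\sum_{j=0}^L\frac{\sigma_j}{q+\tau_j},\qquad T_2(0)=1,\qquad T_2(\vartheta)>w_0,\qquad \|T_2\|_2\le\mathcal E(\rho)^{-1/2}+2\varepsilon',$$

with $\sigma_j>0$ and distinct $\tau_j>0$.

As a function of real $q$, $T_2$ has negative derivative away from its poles. Hence $T_2=1$ has $L+1$ simple roots $q=-b_j$: one at $0$, and one between each pair of consecutive poles. The function

$$K:=\frac{T_2}{\mu(1-T_2)}$$

vanishes at $q=\infty$ and has positive residues at these roots. It is therefore of the form (3.5).

For the resulting string, Lemma 8(a) gives $\mu^2\Sigma(\mu)=\|T_2\|_2^2$. Also $\lambda K(\vartheta)>\rho w_0/(1-w_0)=1$, so $\theta(\lambda)>\vartheta$. Taking $\vartheta$ near $1$ and $\varepsilon'$ small gives the required ratio.

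Finally, replacing $(r,b_j,c_j)$ by $(\gamma r,\gamma^2b_j,\gamma c_j)$ replaces $K(s)$ by $K(s/\gamma)$. This multiplies both $\Sigma$ and $\theta$ by $\gamma$, so we can arrange $\Sigma(\mu)=\Sigma_0$. ∎

## 4. Conclusion

Among admissible linear methods, the supremum of $\theta(\lambda)/(\mu^2\Sigma(\mu))$ is exactly $\mathcal E(\lambda/\mu)$. The usual momentum parameter does not improve this ratio. The same momentum recursion, applied to the enlarged loss (3.2), comes arbitrarily close to the supremum and still converges on non-convex objectives.

The results are asymptotic, and they concern the iterates at which gradients are evaluated. They do not cover averaged outputs, or methods such as Adam whose weights depend on the observed gradients.

## Appendix A. Numerical values of the frontier

The table compares values of $\theta(\lambda)/(\mu^2\Sigma(\mu))$ with the frontier and with the classical bound. The entries are evaluated from (2.4) and Proposition 4, without simulation.

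| $\rho=\lambda/\mu$ | SGD and (1.1) | Method (3.1) | Frontier $\mathcal E(\rho)$ | $(1+\rho)^2/2$ |
|---|---|---|---|---|
| 1 | 2 | 1.62 | 2 | 2 |
| 0.5 | 1 | 1 | 1.10 | 1.125 |
| 0.1 | 0.2 | 0.370 | 0.397 | 0.605 |
| 0.01 | 0.02 | 0.105 | 0.119 | 0.510 |
| 0.001 | 0.002 | 0.0321 | 0.0375 | 0.501 |

## Appendix B. Auxiliary results for Theorem 1

For $\rho\ge1$, Proposition 3 is the sub-mean value inequality on the disc $|w-w_0|<w_0$, with $\varpi=0$. For $\rho<1$, this disc meets the ray $(1,\infty)$. We replace it by a domain that wraps around the end of the ray, and we construct that domain through its conformal map.

For $\psi\in(0,\pi)$, put

$$\kappa=\frac\pi{\psi-\sin\psi},\qquad \chi=\cos^2\frac\psi2,\qquad \omega_0=\cot\frac\psi2,$$

$$p(\omega)=\frac{\omega^2}{1+\omega^2}-\chi,\qquad m(\omega)=\frac{\kappa\,p(\omega)_+}{\omega}.$$

On $(0,\infty)$, the function $p$ is positive exactly when $\omega>\omega_0$. Define $T$ on $\mathbb H$ by (3.6). Partial fractions give

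$$T(s)=\frac\kappa\pi\Big[2\Phi(s)\arctan\frac s{\omega_0}-\frac\psi{s^2-1}\Big],\qquad \Phi(s)=\frac s{s^2-1}-\frac\chi s. \tag{B.1}$$

The singularities of this expression at $0$ and $1$ are removable.

**Lemma 9** *We have $T(0)=1$, and $T(1)$ equals the right side of (2.3). This value decreases strictly from $1$ to $1/2$ as $\psi$ runs over $(0,\pi)$. When $\psi$ solves (2.3),*

$$\frac2\pi\int_0^\infty m^2\,d\omega=-2\kappa T'(1)=\frac1{\mathcal E(\rho)}.$$

From now on $\psi$ solves (2.3), so that $T(1)=w_0$.

**Lemma 10** *The map $T$ is injective on $\mathbb H$.*

Write $s=\sigma+i\omega$ and define

$$G(s)=\frac12\big(\operatorname{Im}T(s)\big)^2+\kappa\operatorname{Re}\int_\infty^s\Phi(z)T'(z)\,dz.$$

The integrand has the real residue $T'(1)/2$ at $z=1$, so $G$ is single-valued on $\mathbb H\setminus\{1\}$.

**Lemma 11** *The function $G$ is nonnegative, and on $\mathbb H$ it satisfies*

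$$\Delta G=|T'|^2-\frac{\pi}{2\mathcal E(\rho)}\,\delta_1,$$

*where $\delta_1$ is the unit mass at $1$. It vanishes on the imaginary axis. Its normal derivative $\partial_\sigma G(i\omega)$ is bounded, and vanishes for $|\omega|>\omega_0$.*

### B.1. Proofs of the lemmas

#### B.1.1. Proof of Lemma 9

The substitution $\omega=\cot\phi$ gives

$$T(0)=\frac{2\kappa}\pi\int_0^{\psi/2}(1-\chi\sec^2\phi)\,d\phi=\frac\kappa\pi(\psi-\sin\psi)=1,$$

$$T(1)=\frac{2\kappa}\pi\int_0^{\psi/2}(\cos^2\phi-\chi)\,d\phi=\frac\kappa{2\pi}(\sin\psi-\psi\cos\psi).$$

The ratio $T(1)/T(0)$ is the mean of the increasing function $\omega^2/(1+\omega^2)$ under the density proportional to $p(\omega)_+/\omega^2$. Increasing $\chi$ multiplies this density by a nonconstant nondecreasing function, so it strictly increases the mean. This proves the monotonicity in $\psi$. The limits $1$ and $1/2$ follow from the formula.

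Since $p/\omega^2=1/(1+\omega^2)-\chi/\omega^2$,

$$\frac2\pi\int m^2\,d\omega=\frac{2\kappa^2}\pi\int_{\omega_0}^\infty\frac{p^2}{\omega^2}\,d\omega=\kappa\big(T(1)-\chi\big).$$

Substituting $\chi=(1+\cos\psi)/2$ gives the reciprocal of (2.4). Integrating by parts instead, with $p'=2\omega/(1+\omega^2)^2$, we find

$$\frac{2\kappa^2}\pi\int_{\omega_0}^\infty\frac{p^2}{\omega^2}\,d\omega=\frac{2\kappa^2}\pi\int_{\omega_0}^\infty\frac{4p}{(1+\omega^2)^2}\,d\omega=-2\kappa T'(1).\qquad∎$$

#### B.1.2. Proof of Lemma 10

We use the classical argument for maps that are convex in one direction (Robertson, 1936). Write $T(s)=S(s^2)$, where

$$S(q)=\int_{\omega_0^2}^\infty\frac{\gamma(t)}{q+t}\,dt,\qquad \gamma(t)=\frac{m(\sqrt t)}\pi.$$

The function $\gamma$ vanishes at both ends of the range. Its derivative has the sign of $-(1-\chi)t^2+(1+2\chi)t+\chi$, which has exactly one positive root $t_*$. Hence $(t-t_*)\gamma'(t)\le0$. Integration by parts and $\int\gamma'=0$ give

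$$(q+t_*)S'(q)=\int_{\omega_0^2}^\infty\frac{(t-t_*)\gamma'(t)}{q+t}\,dt.$$

The right side has positive imaginary part when $\operatorname{Im}q>0$. So the derivative of $z\mapsto S(e^z-t_*)$ has positive imaginary part on the convex strip $0<\operatorname{Im}z<\pi$. Integrating along segments shows that this map is injective.

Therefore $S$ is injective on the upper half-plane, and by symmetry on the lower one. It maps each of these half-planes into the other, and it is real and strictly decreasing on $(0,\infty)$. Hence $S$ is injective on $\mathbb C\setminus(-\infty,0]$. ∎

#### B.1.3. Proof of Lemma 11

The Laplacian of $\frac12(\operatorname{Im}T)^2$ is $|T'|^2$. The second term of $G$ is harmonic except for the singularity $\frac12\kappa T'(1)\log|s-1|$. Lemma 9 now gives the formula for $\Delta G$. It also shows that $G\to+\infty$ at $s=1$.

We record the boundary behavior of $T$. By (B.1), $T$ is continuous on $\overline{\mathbb H}$ and continues analytically across the imaginary axis except at $\pm i\omega_0$. Since $\Phi$ vanishes at these two points, $T'$ has only logarithmic singularities there. Near $0$ the function $T$ is even, so $\Phi T'$ is analytic. At infinity, $T=O(|s|^{-1})$ and $T'=O(|s|^{-2})$. Consequently $G$ is continuous on $\overline{\mathbb H}\setminus\{1\}$ and is $O(|s|^{-2})$ at infinity.

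Put $W=\kappa\Phi-i\operatorname{Im}T$. Differentiation gives

$$\partial_\sigma G-i\,\partial_\omega G=WT'. \tag{B.2}$$

On the axis, $\Phi(i\omega)=-ip(\omega)/\omega$ is purely imaginary. There are two cases.

- If $|\omega|>\omega_0$, the arctangent in (B.1) has real part $\pi/2$. Hence $\operatorname{Im}T=\kappa\operatorname{Im}\Phi\ne0$ and $W=0$.
- If $0<|\omega|<\omega_0$, then (3.6) shows that $T(i\omega)$ is real and greater than $1$. Hence $W$ and $T'$ are purely imaginary, and $WT'=\kappa\Phi T'$ is real and bounded.

In both cases $\partial_\omega G=0$, so $G$ vanishes on the axis. The claims about $\partial_\sigma G$ also follow.

To prove that $G\ge0$, consider

$$Z:=2G-\operatorname{Re}\big[(T-w_0)W\big]=\kappa\operatorname{Re}\Big[2\int_\infty^s\Phi T'\,dz-(T-w_0)\Phi\Big].$$

The second expression shows that $Z$ is harmonic on $\mathbb H\setminus\{1\}$. Since $T(1)=w_0$, the product $(T-w_0)\Phi$ is regular at $1$, so $Z\to+\infty$ there. At infinity, $Z\to0$. The two cases above show that $Z=0$ on the axis away from the origin.

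Near the origin, $Z$ is the sum of $\kappa\chi(1-w_0)\operatorname{Re}(1/s)\ge0$ and a continuous function that vanishes on the axis. The minimum principle therefore gives $Z\ge0$.

If $G$ took a negative value, it would have a negative interior minimum. At that point $WT'=0$ by (B.2). Lemma 10 gives $T'\neq0$, so $W=0$ and $2G=Z\ge0$, a contradiction. ∎

### B.2. Proof of Proposition 3

Let $\varpi$ be the image of the measure $\partial_\sigma G(i\omega)\,d\omega$ on $0<|\omega|<\omega_0$ under $\omega\mapsto T(i\omega)$. By Lemma 11 and its proof, $\varpi$ is a finite positive measure on a bounded part of $(1,\infty)$.

The closure $\mathcal D$ of $T(\mathbb H)$ is compact. The proofs of Lemmas 10 and 11 show that it contains no negative real number.

Suppose first that $u$ is smooth and subharmonic near $\mathcal D$, and put $v=u\circ T$. Apply Green's identity to $v$ and $G$ on $\mathbb H$. Small half-circles around $\pm i\omega_0$ contribute nothing in the limit, because the gradients grow at most logarithmically. Large half-circles contribute nothing, because $\nabla G=O(|s|^{-3})$ and $G\nabla v=O(|s|^{-4})$. We obtain

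$$\frac{\pi}{2\mathcal E(\rho)}v(1)=\int_{\mathbb H}v\,|T'|^2dA+\int_{-\omega_0}^{\omega_0}v(i\omega)\,\partial_\sigma G(i\omega)\,d\omega-\int_{\mathbb H}G\,\Delta v\,dA.$$

The last integral is nonnegative. Since $T$ is injective, a change of variables gives

$$\frac{\pi}{2\mathcal E(\rho)}u(w_0)\le\int_{T(\mathbb H)}u\,dA+\int u\,d\varpi. \tag{B.3}$$

By mollification, (B.3) holds for every continuous subharmonic function near $\mathcal D$.

Now let $u$ be as in the proposition. For $0<t<1$, the function $u_t(w)=u(1+t(w-1))$ is subharmonic away from the negative number $1-1/t$, so (B.3) applies to it. Since $u\ge0$, its area integral is at most $t^{-2}\int_{\mathbb C}u\,dA$. Letting $t\uparrow1$ proves (2.5). ∎

## Appendix C. Proofs for Section 3

We use two standard facts. If $M$ is Hurwitz, there is a Euclidean norm in which $\|I+\eta_nM\|\le1-c\eta_n$ for large $n$. Also, for $j>0$,

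$$\sum_{k\le n}\eta_k^{1+j}e^{-c(t_n-t_k)}=O(\eta_n^j). \tag{C.1}$$

The following lemma supplies the lower bounds on escape rates.

**Lemma 12** *Let $0\le\vartheta'<\vartheta$ and $R\ge1$. Suppose that vectors $u_k,p_k$ satisfy $u_{n_0}\neq0$, $|p_{n_0}|\le R|u_{n_0}|$ and, for $n_0<k\le n$,*

$$\begin{aligned}
|u_k|&\ge(1+\vartheta\eta_k)|u_{k-1}|-\varepsilon\eta_k(|u_{k-1}|+|p_{k-1}|),\\
|p_k|&\le(1+\vartheta'\eta_k)|p_{k-1}|+\varepsilon\eta_k(|u_{k-1}|+|p_{k-1}|).
\end{aligned}$$

*If $\varepsilon$ is small and $n_0$ is large, then*

$$|u_n|\ge|u_{n_0}|\,e^{(\vartheta-3R\varepsilon)(t_n-t_{n_0})},\qquad \frac{|p_n|}{|u_n|}\le C\varepsilon+Re^{-c(t_n-t_{n_0})},$$

*where $c,C$ depend only on $R,\vartheta,\vartheta'$.*

**Proof** Let $R_k=|p_k|/|u_k|$ and $c=(\vartheta-\vartheta')/2$. If $R_{k-1}\le R$, then

$$|u_k|\ge\big(1+(\vartheta-2R\varepsilon)\eta_k\big)|u_{k-1}|,\qquad R_k\le(1-c\eta_k)R_{k-1}+2R\varepsilon\eta_k.$$

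For $2\varepsilon\le c$ this preserves $R_k\le R$. Iterating both inequalities proves the lemma. ∎

### C.1. Proof of Lemma 8

**(a)** Let $V_n=\mathbb E[z_nz_n^\top]/\eta_n$. Since $\eta_{n-1}/\eta_n=1+o(\eta_n)$,

$$V_n=V_{n-1}+\eta_n\big(M(\nu)V_{n-1}+V_{n-1}M(\nu)^\top+BB^\top+o(1+\|V_{n-1}\|)\big).$$

The map $V\mapsto M(\nu)V+VM(\nu)^\top$ is Hurwitz. Hence

$$V_n\to\int_0^\infty e^{tM(\nu)}BB^\top e^{tM(\nu)^\top}dt,$$

and (3.4) gives the claim.

**(b)** Split the state as $z=(u,p)$ along the unstable eigenvector and its invariant complement. Since $\vartheta$ is a pole of (3.4), the $u$-coordinate $b$ of $B$ is nonzero, and $\Pi$ does not vanish on the eigenvector.

*Upper bound on the probability of staying.* Fix a large $n_0$. Take two runs whose samples agree, except that their values of $\xi_{n_0}$ differ by $\zeta\ne0$. Their difference satisfies the hypotheses of Lemma 12, with $R$ independent of $n_0$ and $\varepsilon$ as small as we wish. For large $n$, their outputs therefore differ by at least $c|\zeta|e^{(\vartheta-3R\varepsilon)t_n}$.

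So, given all other samples, the values of $\xi_{n_0}$ for which the run stays in $[-\delta,\delta]$ form a set of diameter at most $Ce^{-(\vartheta-3R\varepsilon)t_n}$. Since $\xi_{n_0}$ has a bounded density, the lower limit of the escape exponent is at least $\vartheta$.

*Lower bound on the probability of staying.* Condition on the event that $\max_{k\le n_0}|x_k|\le\delta$ and $|z_{n_0}|\le\sqrt{\eta_{n_0}}$. It has positive probability, not depending on $n$. Define $\widetilde{\mathbb P}$ by shifting the conditional mean of $\xi_k$ to $-2\vartheta u_{k-1}/b$ for $n_0<k\le n$.

The new limiting drift is block triangular, with $\vartheta$ replaced by $-\vartheta$, so it is Hurwitz. As in (a), $\widetilde{\mathbb E}u_k^2\sim b^2\eta_k/(2\vartheta)$. The relative entropy of $\widetilde{\mathbb P}$ is therefore

$$\mathrm{KL}=\sum_{k=n_0+1}^n\frac{2\vartheta^2}{b^2}\,\widetilde{\mathbb E}u_{k-1}^2=(\vartheta+o(1))\,t_n.$$

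Under $\widetilde{\mathbb P}$ and given $z_{n_0}$, each $x_k$ is Gaussian with second moment at most $C\eta_k$, where $C$ is independent of $n_0$. A union bound shows that the event $E$ of staying satisfies $\widetilde{\mathbb P}(E)\ge1-\varepsilon$ for large $n_0$, uniformly in $n$.

The entropy inequality $-\log\mathbb P(E)\le(\mathrm{KL}+\log2)/\widetilde{\mathbb P}(E)$ now gives $\theta(\lambda)\le\vartheta/(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

### C.2. Proof of Proposition 4

For (1.2) and (3.1), the function $K/(1+\nu K)$ equals, respectively,

$$\frac r{s^2+rs+r\nu}\qquad\text{and}\qquad\frac{s+\mu}{s^2+\nu s+\nu\mu}.$$

The denominators are the characteristic polynomials of $M(\nu)$. For $\nu>0$, the squared norms are $1/(2\nu)$ and $(\nu+\mu)/(2\nu^2)$. For $\nu=-\lambda$, each denominator has one positive and one negative root. Lemma 8 gives the last two rows of the table.

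For (1.1), the one-step matrix acting on $(x,v)$ is

$$\begin{pmatrix}1-\eta_n\nu&-\beta\\ \eta_n\nu&\beta\end{pmatrix}.$$

At step size zero it has the distinct eigenvalues $1$ and $\beta$, with eigencoordinates $x-\beta v/(1-\beta)$ and $v$. It can therefore be diagonalized smoothly for small step sizes. Since $\eta_{n-1}-\eta_n=o(\eta_n)$, the resulting coordinates satisfy

$$\begin{aligned}
u_n&=\Big(1-\frac{\nu\eta_n}{1-\beta}+o(\eta_n)\Big)u_{n-1}+o(\eta_n)p_{n-1}+\frac{1+o(1)}{1-\beta}\,\eta_n\xi_n,\\
p_n&=(\beta+o(1))p_{n-1}+o(\eta_n)u_{n-1}+O(\eta_n)\xi_n,
\end{aligned}$$

with deterministic coefficients. Moreover, $x_n=(1+o(1))u_n+O(1)p_n$.

For $\nu>0$, these recursions give $\mathbb Ep_n^2=O(\eta_n^2)$ and $\mathbb Eu_n^2\sim\eta_n/(2\nu(1-\beta))$. For $\nu=-\lambda$, both halves of the proof of Lemma 8(b) apply to $(u_n,p_n)$, with $\vartheta=\lambda/(1-\beta)$ and $b=1/(1-\beta)$. The only difference is that $p_n$ contracts faster. Thus $\theta(\lambda)=\lambda/(1-\beta)$. ∎

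### C.3. Proof of Theorem 6

Here $z_n=(y_n,v_n)$ denotes the full state at time $n$. At an equilibrium corresponding to a critical point $a$, the Jacobian of the mean dynamics is $\mathbf M=\bigoplus_iM(\nu_i)$, where the $\nu_i$ are the eigenvalues of $\nabla^2F(a)$.

**(i)** Normalize $\min F=0$. The function $\tilde F$ is nonnegative and coercive, with Lipschitz gradient, so $|\nabla\tilde F|^2\le C\tilde F$. For small $\gamma>0$, the function

$$\mathcal V=\tilde F(y)+\tfrac12|v|^2-\gamma\,v^\top\nabla\tilde F(y)$$

is thus comparable to $\tilde F+|v|^2$. In its expected one-step increment, the coefficient of $\eta_n$ is at most

$$-r|v|^2+\gamma\big(r\,v^\top\nabla\tilde F-|\nabla\tilde F|^2+C|v|^2\big).$$

For small $\gamma$, it follows that

$$\mathbb E[\mathcal V_n\mid z_{n-1}]\le\mathcal V_{n-1}-c\eta_n|h(z_{n-1})|^2+C\eta_n^2(1+\mathcal V_{n-1}),$$

where $h(y,v)=(-v,\ \nabla\tilde F(y)-rv)$.

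Since $\sum\eta_n^2<\infty$, we have $\sup_n\mathbb E\mathcal V_n<\infty$. The theorem of Robbins and Siegmund (1971) shows that, almost surely, $\mathcal V_n$ converges and $\sum\eta_n|h(z_{n-1})|^2<\infty$. In particular, $z_n$ is bounded.

The noise has bounded second moments, so the martingale $\sum\eta_ng(x_{n-1},\xi_n)$ converges. Hence $z_n-z_{n-1}=\eta_nh(z_{n-1})+e_n$, where $\sum e_n$ converges almost surely.

By the Cauchy–Schwarz inequality, the oscillation of $z_k$ over $\{k:t_n\le t_k\le t_n+1\}$ tends to zero. As $h$ is Lipschitz and $\sum\eta_n|h(z_{n-1})|^2<\infty$, this forces $h(z_n)\to0$. The zeros of $h$ are isolated and the increments tend to zero, so $z_n$ converges to one of them.

**(ii)** Let $z^*$ be the equilibrium corresponding to $a$. Then $\mathbf M$ is Hurwitz, and

$$z_n-z^*=\big(I+\eta_n(\mathbf M+E_n)\big)(z_{n-1}-z^*)+\eta_nB_ng(x_{n-1},\xi_n),$$

where $E_n\to0$ on $\{X=a\}$. Let $\ell_n$ solve this recursion with $E_n$ deleted and $\ell_0=0$. Define $\ell_n^a$ in the same way, with $g(a,\xi_n)$ in place of $g(x_{n-1},\xi_n)$.

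The vector $\eta_n^{-1/2}\ell_n^a$ is a weighted sum of i.i.d. vectors, and its largest weight tends to zero. Its covariance converges as in Lemma 8(a), so Lindeberg's theorem gives a normal limit. Any fixed number of initial samples contributes negligibly. The convergence is therefore stable, with a limit independent of the sample sequence, and it survives conditioning on $\{X=a\}$. Projecting on the block $M(\mu)$ gives the stated variance.

It remains to compare $z_n-z^*$ with $\ell_n^a$. Fix a small $\varepsilon>0$. The events

$$\Omega_j=\{X=a,\ \|E_k\|\le\varepsilon\text{ and }|x_{k-1}-a|\le\varepsilon\text{ for all }k\ge j\}$$

increase to $\{X=a\}$. On $\Omega_j$, the difference $d_n=z_n-z^*-\ell_n$ satisfies, for large $n$,

$$|d_n|\le(1-c\eta_n)|d_{n-1}|+\varepsilon\eta_n|\ell_{n-1}|.$$

By (C.1), $\mathbb E|\ell_n|^2\le C\eta_n$, and hence $\limsup_n\eta_n^{-1/2}\mathbb E[|d_n|1_{\Omega_j}]\le C\varepsilon$.

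On $\Omega_j$ we may also multiply the increments of $\ell_n-\ell_n^a$ with index $k\geq j$ by $1\{|x_{k-1}-a|\le\varepsilon\}$. They remain martingale differences, so (C.1) gives

$$\limsup_n\eta_n^{-1}\mathbb E\big[|\ell_n-\ell_n^a|^21_{\Omega_j}\big]\le C\sup_{|x-a|\le\varepsilon}\mathbb E|g(x,\xi)-g(a,\xi)|^2.$$

Let $j\to\infty$ and then $\varepsilon\to0$. We conclude that $z_n-z^*-\ell_n^a=o_{\mathbb P}(\sqrt{\eta_n})$ on $\{X=a\}$.

**(iii)** It suffices to treat large $n_0$. Since $K$ is decreasing, $\theta$ is strictly increasing. So $\vartheta=\theta(\lambda)$ is a semisimple eigenvalue of $\mathbf M$, and all other eigenvalues have smaller real part. Split the state as $(u,p)$ along its eigenspace and the invariant complement. Choose a norm on the complement in which $\|I+\eta_k\mathbf M\|\le1+\vartheta'\eta_k$ for large $k$, with $0\le\vartheta'<\vartheta$.

Let $e$ be a unit eigenvector of $\nabla^2F(a)$ with eigenvalue $-\lambda$. As in Lemma 8(b), a noise increment along $e$ has a nonzero $u$-component, and the output map is injective on the $u$-space.

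Consider two runs whose samples differ only by $\zeta e$ at time $n_0$. Suppose that both stay within $\delta$ of $a$ from time $n_0$ to time $n$. The later noise cancels in their difference, which therefore satisfies

$$\Delta_k=\big(I+\eta_k(\mathbf M+E_k)\big)\Delta_{k-1}.$$

Here $\sup_k\|E_k\|$ is arbitrarily small when $\delta$ is small and $n_0$ is large. The two outputs at time $n$ differ by at most $2\delta$, so Lemma 12 gives $|\zeta|\le Ce^{-(\vartheta-\varepsilon)t_n}$ for large $n$, with a deterministic constant.

Thus, given the other samples, the values of $\xi_{n_0}$ for which the run stays meet every line parallel to $e$ in a set of at most this diameter. Integrating the density bound over $e^\perp$ proves the estimate. Letting $n\to\infty$ and taking a union over $n_0$ gives $\mathbb P(X=a)=0$. There are at most countably many critical points, so $X$ is almost surely a local minimum. ∎
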